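# The Minimax Cost of Covariate Shift for Kernel GLMs with Bounded Eigenfunctions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Weill and Wang (2026) proved that pseudo-labeling for kernel generalized linear models (GLMs) has target excess risk $\widetilde O(n_{\rm eff}^{-2\alpha/(2\alpha+1)}+n_0^{-1})$, where $n_{\rm eff}$ is an effective labeled sample size. They assume uniformly bounded eigenfunctions under both the source and the target. We show that this assumption changes the minimax rate, and we determine the new rate up to constants: it is $n^{-(2\alpha-1)/(2\alpha+1)}n_{\rm eff}^{-1/(2\alpha+1)}$. A density ratio bounded by $B$ therefore costs a factor $B^{1/(2\alpha+1)}$ rather than $B^{2\alpha/(2\alpha+1)}$. We also characterize how $n_{\rm eff}$ can grow with $n$, and for each growth profile we construct one instance that is hardest at every sample size. Pseudo-labeling adapts to the faster rates. Finally, we find the sharp dependence on the eigenfunction bounds, which shows when the slower rate returns.

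**Keywords:** Covariate shift, kernel GLMs, minimax lower bounds, effective sample size, pseudo-labeling.

## 1 Introduction

Under covariate shift, a labeled source observation is usually worth less than a labeled target observation. For kernel regression, Wang (2023) measured this loss by an effective sample size $n_{\rm eff}\le n$. If the target eigenvalues decay like $j^{-2\alpha}$, then $n$ source labels give excess risk of order $n_{\rm eff}^{-2\alpha/(2\alpha+1)}$.

Weill and Wang (2026) extended this bound to kernel GLMs. To control the nonlinearity, they added the assumption that the kernel has uniformly bounded eigenfunctions under both covariate distributions. They describe their bound as sharp, because it matches the lower bound $(B/n)^{2\alpha/(2\alpha+1)}$ of Ma, Pathak and Wainwright (2023) for density ratios bounded by $B$.

That lower bound does not impose the added assumption. We ask what the minimax rate becomes once it is imposed. For constant $B$ the exponent of $n$ is unchanged, but the dependence on the shift is polynomially smaller.

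**Contributions.** Our results hold for linear, logistic and Poisson regression.

- **Minimax rates.** We prove matching upper and lower bounds, without logarithmic gaps, for every possible growth profile of $n_{\rm eff}$ (Theorem 1). If $n_{\rm eff}\asymp n^\beta$ on a fixed instance, the worst-case rate is $n^{-2\alpha\beta/(2\alpha\beta+1)}$, against the earlier $n^{-2\alpha\beta/(2\alpha+1)}$.
- **Adaptivity.** The algorithm of Weill and Wang attains these rates up to logarithms and its $n_0^{-1}$ term (Theorem 2).
- **The role of the eigenfunctions.** We determine the minimax risk jointly in $B$ and the two eigenfunction bounds (Theorem 3). For $\alpha=1$, the rate $(B/n)^{2/3}$ is correct only if source eigenfunctions of size $B^{1/4}$ are allowed.

**Related Work.** Ma et al. (2023) obtained the rate $(B/n)^{2\alpha/(2\alpha+1)}$ for least squares, and Feng et al. (2023) extended the upper bound to other losses. For Sobolev kernels with nearly uniform design, Kim et al. (2025) compare this rate with the shift-free bound $n^{-(2\alpha-1)/(2\alpha)}$ from sup-norm theory (Fischer and Steinwart, 2020). Our rate is polynomially smaller than both when $B=n^\gamma$ with $0<\gamma<1/(2\alpha)$.

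For linear models with a given source and target, the optimal risk has been studied through variational formulas (Lei et al., 2021; Pathak et al., 2024; Liu et al., 2025). Our question is which pairs the eigenfunction assumption permits, and which of them are hardest. Hölder classes have a separate minimax theory (Kpotufe and Martinet, 2021; Zamolodtchikov, 2026).

Several of our tools are borrowed. Bounding leverage through bounded eigenfunctions is standard, and Vakili et al. (2021) use a projection argument like that of Lemma 1 to bound information gain for arbitrary designs. Our hard instances use the Haar matrices with which Olevskii (1975) and Ovsepian and Pełczyński (1975) built uniformly bounded systems. The linearization and selection arguments follow the strategy of Wang (2023) and Weill and Wang (2026), although we use none of their results.

**Notations.** Throughout, $\alpha\ge1$ and $s=1/(2\alpha)$. The constants in $c,C,\lesssim,\asymp$ depend only on $\alpha$, the radius $R$ and the exponential family, unless stated otherwise. We write $Qg=\int g\,dQ$ and $\|g\|_Q^2=Qg^2$, and $P_n$ is the source sample average. For a positive operator $W$, $\|f\|_W^2=\langle f,Wf\rangle$. The norm $\|\cdot\|_{L^p}$ is reserved for random variables. The *dyadic* numbers are $1,2,4,\dots$

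## 2 Problem setup

### 2.1 Kernel GLMs under covariate shift

Let $K$ be a continuous positive semi-definite kernel on a compact metric space $\mathcal X$, with $K(x,x)\le1$. Its RKHS is $(\mathcal F,\|\cdot\|)$, and $\Phi(x)=K(x,\cdot)$. We observe $n$ i.i.d. pairs $(x_i,y_i)$ with $x_i\sim P$ and, independently, $n_0$ i.i.d. covariates from $Q$. Given $x$, the response has density

$$h(y)\exp\{[yf^*(x)-a(f^*(x))]/\tau\},\qquad \|f^*\|\le R .$$

The family is defined for all real natural parameters, with $a\in C^3$ and $a''>0$. The target excess risk is

$$\mathcal R(f)=Q\big[a(f)-a(f^*)-a'(f^*)(f-f^*)\big].$$

By Taylor's theorem,

$$\mathcal R(f)\asymp\|f-f^*\|_Q^2\qquad\text{whenever }\|f\|_\infty\lesssim1. \tag{1}$$

Clipping $f$ to $[-R,R]$ increases neither side of (1).

An *instance* is a tuple $\mathsf I=(\mathcal X,K,P,Q)$ with $\operatorname{supp}Q\subseteq\operatorname{supp}P$. Its minimax risk is

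$$\mathfrak M_n(\mathsf I)=\inf_{\hat f}\sup_{\|f^*\|\le R}\mathbb E\,\mathcal R(\hat f).$$

The estimator may be randomized and may know $\mathsf I$. Lower bounds on $\mathfrak M_n$ therefore hold for every $n_0$.

### 2.2 The effective sample size as a function

Let $\Sigma=P[\Phi\otimes\Phi]$ and $\Sigma_0=Q[\Phi\otimes\Phi]$. For real $m\ge1$, define

$$n_{\rm eff}(m)=\sup\{t\le m:\ t\Sigma_0\preceq m\Sigma+I\},\qquad W_m=\Sigma+I/m .$$

Weill and Wang use $n_{\rm eff}(n)$ with a constant multiple of $I$, which changes it by at most a constant factor. From the definition, $n_{\rm eff}(1)=1$, $n_{\rm eff}(m)$ is nondecreasing, $n_{\rm eff}(m)/m$ is nonincreasing, and

$$\|f\|_Q^2\le\frac{m}{n_{\rm eff}(m)}\|f\|_{W_m}^2\qquad(f\in\mathcal F). \tag{2}$$

## 3 Methodology

The faster rates need no new estimator. Let $\hat f_\lambda$ minimize

$$\mathcal L(f)=P_n[a(f)-yf]+\tfrac\lambda2\|f\|^2$$

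over $\mathcal F$. We select $\lambda$ as Weill and Wang do, with their practical rule $\tilde\lambda=\min\Lambda$. Our tuning differs from that of their theorem only by constants and logarithms.

**Algorithm 1 (Pseudo-labeling).** Let $n$ be even and $\Lambda=\{2^jn^{-1}\log^2n:\ j=0,1,\dots\}\cap(0,1]$.

1. Split the source sample into halves $\mathcal D_1$ and $\mathcal D_2$.
2. Fit $\hat f_\lambda$ on $\mathcal D_1$ for each $\lambda\in\Lambda$. Fit $\tilde f$ on $\mathcal D_2$ with penalty $\tilde\lambda=\min\Lambda$.
3. Return the candidate that minimizes the average of $a(\hat f_\lambda)-a'(\tilde f)\hat f_\lambda$ over the target covariates.

## 4 Minimax rates and adaptivity

### 4.1 Assumptions

**Assumption 1 (Two Mercer expansions).** For all $x,z\in\mathcal X$,

$$K(x,z)=\sum_j\mu_j\phi_j(x)\phi_j(z)=\sum_j\mu_{0j}\phi_{0j}(x)\phi_{0j}(z),$$

where $(\phi_j)$ is orthonormal in $L^2(P)$, $(\phi_{0j})$ is orthonormal in $L^2(Q)$, and the eigenvalues are positive and nonincreasing. Moreover,

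$$\sup_{\mathcal X}|\phi_j|\le M,\qquad\sup_{\mathcal X}|\phi_{0j}|\le M_0,\qquad\mu_j\le j^{-2},\qquad\mu_{0j}\le j^{-2\alpha}.$$

Both series then converge absolutely and uniformly. We denote the class of such instances by $\mathcal I_\alpha(M,M_0)$. For fixed $M=M_0$, this is the kernel assumption of Weill and Wang, after rescaling $K$ and $R$ by constants.

Call $\nu:[1,\infty)\to[1,\infty)$ an *admissible profile* if $\nu(m)$ is nondecreasing, $\nu(m)/m$ is nonincreasing, and $m^{1-s}\le\nu(m)\le m$. For any positive function $\nu$, put

$$\psi_n(\nu)=\inf_{1\le m\le n}\Big\{\frac1{\nu(m)}+\frac{m^{s}}n\Big\}.$$

### 4.2 Main results

**Theorem 1 (Minimax risk).**

(a) Every $\mathsf I\in\mathcal I_\alpha(M,M_0)$ satisfies, for all $m,n\ge1$,

$$n_{\rm eff}(m)\gtrsim m^{1-s},\qquad\mathfrak M_n(\mathsf I)\lesssim\psi_n(n_{\rm eff}).$$

Here the constants may also depend on $M$ and $M_0$.

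(b) For every admissible profile $\nu$, there is one instance $\mathsf I\in\mathcal I_\alpha(5,1)$ such that, for all $m,n\ge1$,

$$n_{\rm eff}(m)\asymp\nu(m),\qquad\mathfrak M_n(\mathsf I)\asymp\psi_n(\nu).$$

The constants do not depend on $\nu$.

The results of this section are proved in Appendix A.

**Corollary 1 (Explicit rates).** Fix $M\ge5$ and $M_0\ge1$, and let the constants depend on them.

(a) Every $\mathsf I\in\mathcal I_\alpha(M,M_0)$ satisfies

$$\mathfrak M_n(\mathsf I)\lesssim n^{-\frac{2\alpha-1}{2\alpha+1}}\;n_{\rm eff}(n)^{-\frac1{2\alpha+1}}. \tag{3}$$

For each $n$ and each $t\in[n^{1-s},n]$, some instance in the class with $n_{\rm eff}(n)\asymp t$ attains this order.

(b) Let $\beta\in[1-s,1]$. If $n_{\rm eff}(m)\asymp m^\beta$ for all $m$, then $\mathfrak M_n(\mathsf I)\lesssim n^{-2\alpha\beta/(2\alpha\beta+1)}$. Some such instance attains this order for all $n$.

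**Remark 1 (The value of source labels).** The bound (3) improves on $n_{\rm eff}^{-2\alpha/(2\alpha+1)}$ by the factor $(n_{\rm eff}/n)^{(2\alpha-1)/(2\alpha+1)}$. So no instance in the class with $n_{\rm eff}=o(n)$ attains the earlier bound. In the worst case, $n$ source labels are worth $n^{1-s}n_{\rm eff}^{s}$ target labels. For $\alpha=1$ this is $\sqrt{n\,n_{\rm eff}}\gtrsim n^{3/4}$.

**Remark 2 (The gain from tuning to the target).** In case (b), inequality (5) below shows that the classical no-shift penalty $\lambda=n^{-2\alpha/(2\alpha+1)}$ already achieves $n_{\rm eff}^{-2\alpha/(2\alpha+1)}$. On these instances, the earlier guarantee does not distinguish pseudo-labeling from ignoring the shift. The next theorem gives pseudo-labeling a better exponent whenever $\beta<1$ and $n_0$ is large.

**Theorem 2 (Adaptivity).** Let $\mathsf I\in\mathcal I_\alpha(M,M_0)$ and $n\ge C$. With probability at least $1-1/n$, the output of Algorithm 1 satisfies

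$$\mathcal R(\hat f)\lesssim\psi_n(n_{\rm eff})\log^2n+\frac{\log n}{n_0}.$$

The constants may depend on $M$ and $M_0$. The algorithm uses neither of these, nor $\alpha$, $R$ or $n_{\rm eff}$.

To connect Theorem 1 with the lower bound of Ma et al., we now let the eigenfunction bounds vary.

**Theorem 3 (Dependence on the eigenfunction bounds).** Let $B\ge2$, $M\ge5$, $M_0\ge1$, and

$$\Psi=\min\left\{\Big(\frac Bn\Big)^{\frac{2\alpha}{2\alpha+1}},\ \Big(\frac{M^4B}{n^2}\Big)^{\frac13},\ \Big(\frac{M^{4\alpha}M_0^2B}{n^{2\alpha}}\Big)^{\frac1{2\alpha+1}}\right\}.$$

If $M\le n^{1/16}$ and $M^2B\le n\Psi$, then

$$\sup\big\{\mathfrak M_n(\mathsf I):\ \mathsf I\in\mathcal I_\alpha(M,M_0),\ dQ/dP\le B\big\}\asymp\Psi .$$

The constants do not depend on $B$, $M$ or $M_0$. The instance giving the lower bound does not depend on $n$.

**Remark 3 (When the slower rate returns).** For given $B,M,M_0$, both conditions hold for all large $n$. Take $M_0=M$ and let $n\to\infty$. Then $(B/n)^{2\alpha/(2\alpha+1)}$ has the correct dependence on $B$ exactly when

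$$M\gtrsim B^{1/4}\quad(\alpha=1),\qquad M\gtrsim B^{\frac{2\alpha-1}{4\alpha+2}}\quad(\alpha>1).$$

The rate (3) already occurs for the simplest infinite-dimensional kernel.

**Proposition 1 (First-order Sobolev kernel).** Let $K(x,z)=\min\{x,z\}$ on $[0,1]$. Let $P$ be uniform, and let $Q$ have density $\frac12+\frac B2\mathbf 1_{[0,1/B]}$, where $2\le B\le\sqrt n$. This instance belongs to $\mathcal I_1(\sqrt2,4)$, and

$$n_{\rm eff}(n)\asymp n/B,\qquad\mathfrak M_n\asymp B^{1/3}n^{-2/3}.$$

At $B=n^{1/4}$, the effective-sample-size bound and the sup-norm bound both give $n^{-1/2}$. The minimax risk is of order $n^{-7/12}$.

## 5 Proof sketch and key intermediate results

The argument rests on four lemmas, which are proved in Appendix B.

### 5.1 What two bounded eigenbases imply

Define the maximal leverage, the average target leverage and a dimension bound by

$$\ell(m)=\sup_x\|\Phi(x)\|^2_{W_m^{-1}},\qquad T(m)=\operatorname{Tr}(\Sigma_0W_m^{-1}),\qquad D(m)=\min\{\sqrt m,\,(M_0^2m)^s\}.$$

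**Lemma 1 (Spectral rigidity).** Under Assumption 1, for every integer $d\ge0$,

$$M^{-2}\sum_{j>d}\mu_{0j}\le\sum_{j>d}\mu_j\le M_0^2\sum_{j>d}\mu_{0j}.$$

Moreover, for all $m\ge1$,

$$T(m)\le\ell(m)\le4M^2D(m),\qquad n_{\rm eff}(m)\ge\frac m{4M^2D(m)},\qquad T(m)\le8m\,n_{\rm eff}(m)^{s-1}.$$

At penalty $1/m$, the target variance is at most of order $T(m)/n$. The earlier analyses control $T(m)$ as in the last inequality, which allows the shift to amplify every direction at once. For fixed $M$ and $M_0$, the first inequality gives $T(m)\lesssim m^s$ whatever the shift. The shift then enters the risk bound only through the bias.

### 5.2 Analysis of the ridge estimator

To use this bound for a GLM, we isolate a term that is linear in the noise. The remainder must be as small as the bias.

**Lemma 2 (Linearization).** Let Assumption 1 hold, with $1\le m\le n$, $M\le n^{1/16}$ and $n\ge C$. There is a decomposition $\hat f_{1/m}=f^*+u+r$ in $\mathcal F$, and an event $\mathcal E$ determined by the source covariates, with the following properties.

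(a) Conditionally on any covariates in $\mathcal E$, for all $p\ge2$ and $v\in\mathcal F$,

$$\|\langle v,u\rangle\|_{L^p}\lesssim\frac{p\,\|v\|_{W_m^{-1}}}{\sqrt n},\qquad\big\|\,\|u\|_\infty\big\|_{L^p}\lesssim\frac{p\,\ell(m)}{\sqrt n}. \tag{4}$$

(b) On an event $\mathcal E'\subseteq\mathcal E$ of probability at least $1-n^{-3}$,

$$\|r\|_\infty\le R+1,\qquad\|r\|_{W_m}^2\lesssim m^{-1}+P_nu^4 .$$

Consequently, the clipped version $\bar f_{1/m}$ of $\hat f_{1/m}$ satisfies

$$\mathbb E\,\mathcal R(\bar f_{1/m})\lesssim\frac{1+(M^2m/n)^2}{n_{\rm eff}(m)}+\frac{T(m)}n. \tag{5}$$

### 5.3 Hard instances

**Lemma 3 (Hypercube bound).** Let $e_1,\dots,e_k$ be orthonormal in $\mathcal F$ and orthogonal in $L^2(Q)$. If $\|e_i\|_P^2\le1/m$ and $\|e_i\|_Q^2\ge\gamma$ for all $i$, then

$$\mathfrak M_n\gtrsim\gamma\min\{1,km/n\}.$$

A natural hard direction is a feature that is always active under $Q$, but active with probability $1/b$ under $P$. Its $L^2(P)$-normalization has sup-norm $\sqrt b$, which is too large for Assumption 1. We place about $b/M^2$ additional features in the same source eigenspace and rotate by a Haar matrix. This spreads the large value over many eigenfunctions. The additional features count against both eigenvalue bounds, which limits the number of hard directions.

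**Lemma 4 (Construction).** Let $M\ge5$ and $M_0\ge1$. Suppose that either

(i) $\nu$ is admissible and $(M,M_0)=(5,1)$, or

(ii) $\nu(m)=m/B$ with $B\ge2$.

Set

$$k(m)=\big\lfloor\min\{\nu(m)^s,\ M^2D(m)\nu(m)/m\}\big\rfloor .$$

There is an $\mathsf I\in\mathcal I_\alpha(M,M_0)$ such that, for all $n$ and all dyadic $m$,

$$\mathfrak M_n(\mathsf I)\gtrsim\frac1{\nu(m)}\min\Big\{1,\frac{k(m)\,m}n\Big\}. \tag{6}$$

In case (i), $n_{\rm eff}\asymp\nu$. In case (ii), $dQ/dP\le B$.

### 5.4 Comparison with Weill and Wang (2026)

The table assumes fixed eigenfunction bounds. It omits logarithms and the $n_0^{-1}$ term.

| Information on the shift | Their upper bound | Minimax rate |
|---|---|---|
| The value $n_{\rm eff}(n)$ | $n_{\rm eff}^{-\frac{2\alpha}{2\alpha+1}}$ | $n^{-\frac{2\alpha-1}{2\alpha+1}}n_{\rm eff}^{-\frac1{2\alpha+1}}$ |
| $dQ/dP\le B$, with $2\le B\le cn^{s}$ | $B^{\frac{2\alpha}{2\alpha+1}}n^{-\frac{2\alpha}{2\alpha+1}}$ | $B^{\frac1{2\alpha+1}}n^{-\frac{2\alpha}{2\alpha+1}}$ |
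| $n_{\rm eff}(m)\asymp m^\beta$ for all $m$ | $n^{-\frac{2\alpha\beta}{2\alpha+1}}$ | $n^{-\frac{2\alpha\beta}{2\alpha\beta+1}}$ |

Lemma 1 also limits the shifts that the assumption covers. Their simulations take $n_{\rm eff}\asymp n^{1-\gamma}$ with $\gamma$ up to $0.65$. For $\gamma>1/2$, this is possible only if $M$ grows polynomially in $n$.

## 6 Conclusion

Bounded eigenfunctions under both distributions tie the two spectra together and keep the variance at its no-shift order. The effective-sample-size rate can then be improved to the rate of Theorem 1, and no further. We have not determined whether the logarithms or the $n_0^{-1}$ term in Theorem 2 are necessary. We also do not treat the values of $B$ and $M$ excluded from Theorem 3.

# Appendices

## A Proofs of the main results

### A.1 Proof of Theorem 1

(a) The bound on $n_{\rm eff}$ is in Lemma 1. For $n\ge\max\{C,M^{16}\}$, substitute $T(m)\le4M^2M_0^{2s}m^s$ into (5) and minimize over $m\le n$. For smaller $n$, the zero estimator suffices, since $\psi_n\ge1/n$.

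(b) Take the instance of Lemma 4(i). The upper bound follows from (a).

Admissibility gives $1\le\nu(m)m^{s-1}\le\nu(m)^s$. Since $D(m)=m^s$, it follows that $k(m)\ge\frac12\nu(m)m^{s-1}$. By (6),

$$\mathfrak M_n\gtrsim\min\{1/\nu(m),\ m^s/n\}\qquad\text{for all dyadic }m.$$

Let $m$ be the largest dyadic number in $[1,n]$ with $\nu(m)m^s\le n$; the value $m=1$ qualifies. Then $\mathfrak M_n\gtrsim m^s/n$.

Put $m'=\min\{2m,n\}$. We have $\nu(m')m'^s\ge n$, by maximality if $2m\le n$ and by admissibility otherwise. Hence $\psi_n(\nu)\le2m'^s/n\le4m^s/n$. ∎

### A.2 Proof of Corollary 1

(a) Let $t=n_{\rm eff}(n)$ and $m_*=(n^2/t)^{1/(1+s)}$. The right side of (3) equals $m_*^s/n$.

If $t\ge n^{1-s}$, then $m_*\le n$ and $n_{\rm eff}(m_*)\ge m_*t/n=nm_*^{-s}$. Thus $\psi_n\le2m_*^s/n$. If $t<n^{1-s}$, then $m_*>n$, and Theorem 1(a) with $m=n$ gives $\psi_n\lesssim n^{s-1}\le m_*^s/n$.

Conversely, given $t\in[n^{1-s},n]$, define $m_*$ in the same way. The profile $\nu(m)=\max\{mt/n,m^{1-s}\}$ is admissible, with $\nu(n)=t$ and $\nu(m_*)=nm_*^{-s}$. The two terms defining $\psi_n(\nu)$ are monotone in opposite directions and agree at $m_*$. So $\psi_n(\nu)\ge m_*^s/n$, and Theorem 1(b) applies.

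(b) For $\nu(m)=m^\beta$, the two terms agree at $m=n^{1/(\beta+s)}\le n$. Their common value is $n^{-\beta/(\beta+s)}$. Apply Theorem 1. ∎

### A.3 Proof of Theorem 2

Constants may depend on $M$ and $M_0$. Put $L=\log n$ and $\tilde m=n/L^2$. We use the moment bounds of Lemma 2 with $p=6L$ and Markov's inequality. There are $O(L^2)$ events below, each failing with probability $O(n^{-3})$.

*Candidates.* Each fit has penalty $1/m$ with $m\le\tilde m$, and $\ell(m)\lesssim m^s\le\sqrt m$. By Jensen's inequality and (4),

$$\|(Qu^4)^{1/4}\|_{L^p}\le\sup_x\|u(x)\|_{L^p}\lesssim p\sqrt{\ell(m)/n}.$$

The same holds with the empirical measure of the training covariates in place of $Q$. Since $L^4m/n^2\le1/m$, every fit satisfies

$$\|u\|_\infty\lesssim1,\qquad\|u\|_Q^2\lesssim\frac{L^2m^s}n,\qquad Qu^4\lesssim\frac1m,\qquad\|r\|_Q^2\lesssim\frac1{n_{\rm eff}(m)}. \tag{7}$$

The last bound uses Lemma 2(b) and (2). All fits are therefore uniformly bounded, and (1) applies to them.

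For any $m\in[1,n]$, the grid contains a penalty $1/m'$ with $m/(2L^2)\le m'\le2m$. For this value, $n_{\rm eff}(m')\ge n_{\rm eff}(m)/(2L^2)$. Hence

$$\min_{\lambda\in\Lambda}\mathcal R(\hat f_\lambda)\lesssim L^2\psi_n(n_{\rm eff}). \tag{8}$$

*Pseudo-labels.* Write $\tilde f=f^*+\tilde u+\tilde r$. Then

$$a'(\tilde f)-a'(f^*)=a''(f^*)\tilde u+\rho,\qquad|\rho|\lesssim|\tilde r|+\tilde u^2 .$$

By (7), $\|\rho\|_Q^2\lesssim1/n_{\rm eff}(\tilde m)$.

Fix two candidates, and put $g=\hat f_\lambda-\hat f_{\lambda'}$ and $v=Q[g\,a''(f^*)\Phi]$. Cauchy–Schwarz and (2) give

$$\|v\|^2_{W_{\tilde m}^{-1}}\lesssim\|g\|_Q^2\,\tilde m/n_{\rm eff}(\tilde m).$$

The vector $v$ is independent of $\mathcal D_2$, so (4) gives $\langle v,\tilde u\rangle^2\lesssim\|g\|_Q^2/n_{\rm eff}(\tilde m)$. Since $n_{\rm eff}(\tilde m)\ge n_{\rm eff}(n)/L^2$, we obtain

$$\big|Q[(a'(\tilde f)-a'(f^*))g]\big|\lesssim\|g\|_Q\,L/\sqrt{n_{\rm eff}(n)}. \tag{9}$$

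*Selection.* The pseudo-loss difference $G=a(\hat f_\lambda)-a(\hat f_{\lambda'})-a'(\tilde f)g$ satisfies $|G|\lesssim|g|\lesssim1$ and

$$QG=\mathcal R(\hat f_\lambda)-\mathcal R(\hat f_{\lambda'})-Q[(a'(\tilde f)-a'(f^*))g].$$

Given the source sample, Bernstein's inequality shows that the target sample average of $G$ is within $C(\|g\|_Q\sqrt{L/n_0}+L/n_0)$ of $QG$. This bound and (9) hold for all pairs simultaneously.

Let $\lambda$ be the selected penalty and let $\lambda'$ attain the minimum in (8). The sample average of $G$ is then nonpositive. With $\Delta=L^2/n_{\rm eff}(n)+L/n_0$, we get

$$\mathcal R(\hat f)-\mathcal R(\hat f_{\lambda'})\lesssim\|g\|_Q\sqrt\Delta+\Delta .$$

By (1), $\|g\|_Q^2\lesssim\mathcal R(\hat f)+\mathcal R(\hat f_{\lambda'})$. Young's inequality now gives $\mathcal R(\hat f)\le3\mathcal R(\hat f_{\lambda'})+C\Delta$. Conclude with (8) and $1/n_{\rm eff}(n)\le\psi_n(n_{\rm eff})$. ∎

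### A.4 Proof of Theorem 3

The three terms in $\Psi$ are the positive roots $z$ of

$$nz=Bz^{-s},\qquad nz=M^2(B/z)^{1/2},\qquad nz=M^2(M_0^2B/z)^s .$$

Each right side decreases in $z$. Therefore, with $m_*=B/\Psi$,

$$n\Psi=\min\{B\Psi^{-s},\ M^2D(m_*)\}. \tag{10}$$

The condition $M^2B\le n\Psi$ says that $M^2m_*\le n$. Together with (10), it also gives $\Psi\le1$, so $m_*\ge1$.

*Upper bound.* Since $\Sigma_0\preceq B\Sigma$, we have $n_{\rm eff}(m_*)\ge m_*/B=1/\Psi$. Lemma 1 and (10) give $T(m_*)\le8n\Psi$. Hence (5) is $O(\Psi)$ at $m=m_*$. If $n<C$, use the zero estimator and $\Psi\ge1/n$.

*Lower bound.* Take the instance of Lemma 4(ii) and a dyadic $m\in[m_*,2m_*)$. By (10),

$$k(m)\ge\lfloor n\Psi/B\rfloor=\lfloor n/m_*\rfloor\ge n/(2m_*).$$

Then (6) gives $\mathfrak M_n\gtrsim B/m\ge\Psi/2$. ∎

### A.5 Proof of Proposition 1

Here $\mathcal F$ consists of the functions with $f(0)=0$ and $\|f\|^2=\int f'^2<\infty$. Both distributions have full support, so Mercer's theorem applies. The source eigenfunctions are $\sqrt2\sin((j-\frac12)\pi x)$, with $\mu_j=((j-\frac12)\pi)^{-2}\le j^{-2}$.

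*Target eigenvalues.* Partition $[0,1]$ into $j$ intervals $J$ with $|J|+Q(J)=2/j$, so that $|J|\,Q(J)\le j^{-2}$. If $f$ vanishes at the $j-1$ interior endpoints, then

$$\|f\|_Q^2\le\sum_J|J|\,Q(J)\int_Jf'^2\le j^{-2}\|f\|^2 .$$

The min–max principle gives $\mu_{0j}\le j^{-2}$.

*Target eigenfunctions.* Let $q$ be the target density. A normalized eigenfunction $\phi$ with eigenvalue $\mu$ is $C^1$ and solves $-\mu\phi''=q\phi$ with $\phi'(1)=0$. On $[1/B,1]$, it therefore equals $A\cos(\omega(1-x))$ for some $A$ and $\omega>0$.

On $[0,1/B]$, it is a sinusoid of frequency $\omega'\ge\omega$. Its squared amplitude there is $\phi(1/B)^2+\phi'(1/B)^2/\omega'^2\le A^2$. So $\|\phi\|_\infty=|A|$. Finally,

$$1\ge\frac12\int_{1/2}^1\phi^2=\frac{A^2}8\Big(1+\frac{\sin\omega}\omega\Big)\ge\frac{A^2}{16}.$$

*Risk.* Divide $[0,1/B]$ into $k$ intervals of length $w=1/(Bk)$. Let $e_i$ be the tent function on the $i$-th interval with slopes $\pm w^{-1/2}$. Then

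$$\|e_i\|=1,\qquad\|e_i\|_P^2=w^2/12,\qquad\|e_i\|_Q^2\ge Bw^2/24 .$$

Lemma 3 with $k=\lceil(n/B^2)^{1/3}\rceil$ gives $\mathfrak M_n\gtrsim B^{1/3}n^{-2/3}$.

Testing the definition of $n_{\rm eff}$ on the tent with $k=1$ gives $n_{\rm eff}(n)\le2n/B+24B\le26n/B$. Conversely, $q\le B$ gives $n_{\rm eff}(n)\ge n/B$. The upper bound on the risk now follows from (3). ∎

## B Proofs for Section 5

### B.1 Proof of Lemma 1

The first Mercer expansion holds on all of $\mathcal X\times\mathcal X$, so $(\sqrt{\mu_j}\phi_j)$ is a Parseval frame of $\mathcal F$. Orthogonality in $L^2(P)$ makes it an orthonormal basis, and this basis diagonalizes $\Sigma$. Likewise, $(\sqrt{\mu_{0j}}\phi_{0j})$ is an orthonormal eigenbasis of $\Sigma_0$.

Let $\Pi_0$ project onto the first $d$ eigenvectors of $\Sigma_0$. Since $\operatorname{Tr}(\Sigma\Pi_0)\le\sum_{j\le d}\mu_j$,

$$\sum_{j>d}\mu_j\le\operatorname{Tr}(\Sigma(I-\Pi_0))=\sum_{j>d}\mu_{0j}\,P\phi_{0j}^2\le M_0^2\sum_{j>d}\mu_{0j}.$$

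Exchanging $P$ and $Q$ gives the other inequality.

For $d\ge1$, it follows that

$$\ell(m)\le M^2\sum_j\frac{\mu_j}{\mu_j+1/m}\le M^2\big(d+m\min\{d^{-1},M_0^2d^{1-2\alpha}\}\big).$$

With $d=\lceil D(m)\rceil$, this is at most $2M^2d\le4M^2D(m)$. Also, $T(m)=Q\|\Phi\|^2_{W_m^{-1}}\le\ell(m)$.

The norm of a positive operator is at most its trace, so $\Sigma_0\preceq T(m)W_m\preceq4M^2D(m)W_m$. This gives the lower bound on $n_{\rm eff}(m)$.

Finally, for $t=n_{\rm eff}(m)\ge1$ we have $2mW_m\succeq t\Sigma_0+I$. Splitting the sum below at $\lceil t^s\rceil$,

$$T(m)\le\frac{2m}t\sum_j\frac{\mu_{0j}}{\mu_{0j}+1/t}\le8mt^{s-1}.\qquad∎$$

### B.2 Proof of Lemma 2

Write $\lambda=1/m$, $W=W_m$, $\ell=\ell(m)$ and $\hat W=P_n[\Phi\otimes\Phi]+\lambda I$. Lemma 1 gives $\ell\le4M^2\sqrt m\le4n^{5/8}$. Note that $\|f\|_\infty\le\sqrt\ell\,\|f\|_W$ for $f\in\mathcal F$.

*Step 1: the design.* Let $\mathcal E=\{\hat W\succeq W/4\}$. Let $\Pi$ project onto the first $d=\lceil8M^2m\rceil$ eigenvectors of $\Sigma$, or onto all of them if there are fewer. Then $\|(I-\Pi)\Phi(x)\|^2\le M^2/d\le\lambda/8$ for all $x$.

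We use the matrix Chernoff bound (Tropp, 2012, Theorem 1.1). An average of $n$ i.i.d. positive semi-definite matrices of dimension at most $d$, with mean $I$ and norm at most $b$, dominates $I/2$ with probability at least $1-de^{-n/(8b)}$.

Apply it on the range of $\Pi$ to $W^{-1/2}\Pi(\Phi(x_i)\otimes\Phi(x_i)+\lambda I)\Pi W^{-1/2}$, with $b=\ell+1$. For $n\ge C$, we get $\Pi\hat W\Pi\succeq\frac12\Pi W\Pi$ with probability at least $1-n^{-4}$. On that event, writing $f_1=\Pi f$ and $f_2=f-f_1$,

$$\|f\|_{\hat W}^2\ge\tfrac12P_nf_1^2-P_nf_2^2+\lambda\|f\|^2\ge\tfrac14\|f_1\|_W^2+\tfrac78\lambda\|f_2\|^2\ge\tfrac14\|f\|_W^2 .$$

The last step uses $\|f_2\|_W^2\le\frac98\lambda\|f_2\|^2$. Thus $\mathbb P(\mathcal E)\ge1-n^{-4}$. In Steps 2 and 3, we condition on covariates in $\mathcal E$.

*Step 2: the linear term.* Let $z_i=f^*(x_i)$ and $\varepsilon_i=y_i-a'(z_i)$. For $|t|\le1$,

$$\log\mathbb Ee^{t\varepsilon_i}=\frac{a(z_i+t\tau)-a(z_i)-t\tau a'(z_i)}{\tau}\le Ct^2 .$$

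Hence $\|\sum_i\varepsilon_iw_i\|_{L^p}\lesssim p(\sum_iw_i^2)^{1/2}$ for real $w_i$. Minkowski's inequality in $L^{p/2}$, applied to the squared coordinates, extends this to vectors $w_i$ in a separable Hilbert space.

Define

$$H=P_n[a''(f^*)\Phi\otimes\Phi]+\lambda I,\qquad w_i=n^{-1}H^{-1}\Phi(x_i),\qquad u=\sum_i\varepsilon_iw_i .$$

Since $H\succeq c\hat W\succeq cW/4$,

$$\sum_iw_i\otimes w_i\preceq\frac CnH^{-1}\preceq\frac{C'}nW^{-1},\qquad\sum_i\|w_i\|_W^2\lesssim\sum_i\|w_i\|_H^2\lesssim\frac\ell n .$$

These two bounds prove (4).

By (4) with $p=6\log n$ and a union bound, $\max_i|u(x_i)|\lesssim\sqrt{\ell/n}\,\log n$ with conditional probability at least $1-n^{-5}$. Let $\mathcal E'$ be the intersection of this event with $\mathcal E$, and put $\eta=(P_nu^4)^{1/2}$. On $\mathcal E'$, for $n\ge C$,

$$\max_i|u(x_i)|\le1,\qquad\sqrt\ell\,\eta\lesssim n^{-1/16}\log^2n. \tag{11}$$

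*Step 3: the remainder.* Work on $\mathcal E'$, and let $g_1=f^*+u$. Because $Hu=P_n[\varepsilon\Phi]$,

$$\nabla\mathcal L(g_1)=\lambda f^*+\zeta,\qquad\zeta=P_n\big[\big(a'(g_1)-a'(f^*)-a''(f^*)u\big)\Phi\big].$$

Taylor's theorem and Cauchy–Schwarz give $|\langle\zeta,v\rangle|\le C_1\eta\|v\|_{\hat W}$ for all $v$. We remove the two parts of this gradient one at a time.

Let $g_2$ minimize $\mathcal L(f)-\langle\zeta,f\rangle$, so that $\nabla\mathcal L(g_2)=\zeta$. Then

$$\langle\nabla\mathcal L(g_2)-\nabla\mathcal L(g_1),\,g_2-g_1\rangle=-\lambda\langle f^*,g_2-g_1\rangle .$$

The left side is at least $\lambda\|g_2-g_1\|^2$, so $\|g_2-g_1\|\le R$. Both functions are therefore bounded by $2R+1$ at the sample points. Put $\kappa=\min\{1,\min_{|z|\le2R+2}a''(z)\}$. The same identity now gives

$$\kappa\|g_2-g_1\|_{\hat W}^2\le\lambda R^2 .$$

If $\eta=0$, then $\hat f_\lambda=g_2$. Otherwise, consider any $v$ with $\|v\|_{\hat W}=\varrho:=3C_1\eta/\kappa$. By (11), $\|v\|_\infty\le2\sqrt\ell\,\varrho\le1$ for $n\ge C$. Hence

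$$\mathcal L(g_2+v)-\mathcal L(g_2)\ge-C_1\eta\varrho+\kappa\varrho^2/2>0 .$$

By convexity, $\|\hat f_\lambda-g_2\|_{\hat W}\le\varrho$, and so $\|\hat f_\lambda-g_2\|_\infty\le1$. Part (b) follows for $r=\hat f_\lambda-g_1$.

*Step 4: the risk.* Outside $\mathcal E'$, the clipped estimator has bounded risk. On $\mathcal E'$, its risk is at most $C(\|u\|_Q^2+\|r\|_Q^2)$. By (4),

$$\mathbb E[\mathbf 1_{\mathcal E}\|u\|_Q^2]\lesssim T(m)/n,\qquad\mathbb E[\mathbf 1_{\mathcal E}P_nu^4]\lesssim\ell^2/n^2\le16M^4m/n^2 .$$

Combining these bounds with (b), (2) and $n^{-3}\le1/n_{\rm eff}(m)$ proves (5). ∎

### B.3 Proof of Lemma 3

For $\omega\in\{\pm1\}^k$, let $f_\omega=\delta\sum_i\omega_ie_i$, where $\delta^2=c\min\{1/k,m/n\}$. If $\omega$ and $\omega'$ differ in one coordinate, the Kullback–Leibler divergence between the two data laws is at most

$$Cn\|f_\omega-f_{\omega'}\|_P^2\le4Cn\delta^2/m .$$

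For small $c$, this is at most $1/2$, and $\|f_\omega\|\le R$. Assouad's lemma (Tsybakov, 2009, Theorem 2.12) then says that every estimator of $\omega$ has worst-case expected Hamming error at least $k/4$.

Given any $\hat f$, let $\bar f$ be its clipped version. Let $\hat\omega_i$ be the sign of $Q[\bar fe_i]$, with ties broken arbitrarily. Under $f^*=f_\omega$, (1) and Bessel's inequality give

$$\mathcal R(\hat f)\gtrsim\|\bar f-f_\omega\|_Q^2\ge\gamma\delta^2\sum_i\mathbf 1\{\hat\omega_i\ne\omega_i\}.$$

Thus $\mathfrak M_n\gtrsim\gamma\delta^2k$. ∎

### B.4 Proof of Lemma 4

*The space.* For dyadic $m$, let $b(m)=m/\nu(m)$. This is at least $1$ and nondecreasing in $m$. Let $g(m)$ be the smallest dyadic number that is at least $16b(m)/M^2$.

Block $m$ consists of $k(m)$ groups of $g(m)$ coordinates each. Every group has one *signal* coordinate and $g(m)-1$ *filler* coordinates. Since $g(m)\le\max\{1,32b(m)/M^2\}$ and $k(m)\le m^s\le D(m)$,

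$$k(m)g(m)\le32D(m). \tag{12}$$

Let $\mathcal X$ be the product of copies of $\{-1,0,1\}$ over all coordinates. It is compact and metrizable.

*The distributions.* Let $U$ be uniform on $[0,1]$, and let $V$ be an independent Bernoulli variable with mean $M_0^{-2}$. Each coordinate is an independent uniform sign multiplied by a switch. Under $P$, the switches are as follows.

- Every signal in block $m$ has switch $\mathbf 1\{U\le1/b(m)\}$.
- Every filler has switch $V$ if $U\le1/2$, and switch $1$ otherwise.

Define $Q$ by the same rule with $U=0$. A filler is nonzero with probability $p_0=(1+M_0^{-2})/2\ge1/2$ under $P$, and with probability $M_0^{-2}$ under $Q$.

Given $U\le\min\{1/2,1/b(m)\}$, the blocks up to $m$ have the same law as under $Q$. So every cylinder set of positive $Q$-measure has positive $P$-measure, and $\operatorname{supp}Q\subseteq\operatorname{supp}P$. In case (ii), $b\equiv B\ge2$, and the same observation gives $P\ge Q/B$.

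*The kernel.* For a constant $c_0\in(0,1]$ chosen below, set

$$K(x,z)=c_0\sum_{m\text{ dyadic}}\Big[\frac1{\nu(m)}\sum_{i\text{ signal in block }m}x_iz_i+\frac1{p_0m}\sum_{i\text{ filler in block }m}x_iz_i\Big].$$

The independent signs make the coordinate functions orthogonal under both $P$ and $Q$. After rescaling, they form an orthonormal basis of $\mathcal F$ that diagonalizes both covariance operators:

| Coordinate in block $m$ | Eigenvalue of $\Sigma$ | Eigenvalue of $\Sigma_0$ |
|---|---|---|
| Signal | $c_0/m$ | $c_0/\nu(m)$ |
| Filler | $c_0/m$ | $c_0/(p_0M_0^2m)$ |

*Eigenvalue decay.* By (12), the blocks up to $m$ contain at most $110\sqrt m$ coordinates. Thus $\mu_j\le110^2c_0j^{-2}$.

Next we count the target eigenvalues that are at least $c_0/t$. By (12), the fillers contribute at most

$$\sum_{m\le2t/M_0^2}32(M_0^2m)^s\lesssim t^s,$$

where all sums run over dyadic $m$. In case (ii), the signals contribute at most $\sum_{m\le Bt}(m/B)^s\lesssim t^s$. In case (i), they contribute at most

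$$25\sum_{m:\,\nu(m)\le t}\nu(m)m^{s-1}\le25\sum_{m\le t}m^s+25\,t\sum_{m>t}m^{s-1}\lesssim t^s .$$

Hence $\mu_{0j}\le Cc_0j^{-2\alpha}$.

The coefficients of the series defining $K$ sum to at most $\sum_j\mu_{0j}+2\sum_j\mu_j\le Cc_0$. So the series converges uniformly and $K$ is continuous. Choose $c_0$, depending only on $\alpha$, so that $\mu_j\le j^{-2}$, $\mu_{0j}\le j^{-2\alpha}$ and $K(x,x)\le1$.

*Bounded eigenfunctions.* Under $Q$, take the eigenfunctions $x_i$ for signals and $M_0x_i$ for fillers. They are bounded by $M_0$ on $\mathcal X$.

Under $P$, fix a group of size $g=g(m)$ and list its signal first. The entries of

$$\xi(x)=\big(\sqrt{b(m)}\,x_1,\ x_2/\sqrt{p_0},\ \dots,\ x_g/\sqrt{p_0}\big)$$

are orthonormal in $L^2(P)$. The group contributes $(c_0/m)\,\xi(x)^\top\xi(z)$ to $K$. Both properties are preserved if $\xi$ is replaced by $O\xi$ for an orthogonal matrix $O$.

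Let the columns of $O$ be the discrete Haar basis of $\mathbb R^g$. The first column is constant, with entries $g^{-1/2}$. Each other column is supported on one dyadic interval of length $2^l$, where $1\le l\le\log_2g$. It equals $2^{-l/2}$ on one half of that interval and $-2^{-l/2}$ on the other. Each row meets exactly one interval of each length. Therefore, on all of $\mathcal X$,

$$|(O\xi)_i|\le\sqrt{b(m)/g}+\sqrt2\sum_{l\ge1}2^{-l/2}\le\frac M4+2+\sqrt2\le M .$$

The entries of $O\xi$, taken over all groups, are the required source eigenfunctions. So the instance belongs to $\mathcal I_\alpha(M,M_0)$.

*The lower bound.* Apply Lemma 3 to the $k(m)$ signals in block $m$, with $\gamma=c_0/\nu(m)$. This gives (6), which is trivial if $k(m)=0$.

*The profile in case (i).* Here $p_0=M_0=1$. Each filler has equal source and target eigenvalues, so it does not constrain $n_{\rm eff}$. For real $t\ge1$, the table gives

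$$n_{\rm eff}(t)=\min\Big\{t,\ \inf_{m\text{ dyadic}}\nu(m)\Big(\frac tm+\frac1{c_0}\Big)\Big\}.$$

If $m\ge t$, then $\nu(m)\ge\nu(t)$. If $m\le t$, then $\nu(m)t/m\ge\nu(t)$. Thus $n_{\rm eff}(t)\ge\nu(t)$. Choosing $m\in(t/2,t]$ gives $n_{\rm eff}(t)\le(2+1/c_0)\,\nu(t)$. ∎
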